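# FINITE-DIMENSIONAL CONVEXIFICATION OF OPTIMAL CONTROL PROBLEMS. EXACTNESS AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

Randomizing a control problem and imposing the dynamics on the moments of the state up to order $d$ gives a convex control problem with a finite-dimensional state. We ask when some finite $d$ reproduces the optimal value and the optimal processes exactly. For control-affine systems with a free right end, $C^{1,1}$ data, convex control constraints, a cost strongly convex in the control and inactive state constraints, this happens for almost every initial state. Suppose also that the system is smooth and fully actuated, the cost is quadratic in the control and the control constraints are inactive. Then, on a ball of initial states, the error and the measure of the exceptional set decay faster than every power of $d$. If moreover the data are analytic and each of these states has finitely many optimal processes, which is a generic property, one $d$ serves the whole ball. For active state constraints we give a sufficient condition for exactness and an example in which it fails on an open set. The extremal shift method is thereby justified for a large class of problems with no convexity assumption on the epigraph.

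**Keywords:** nonconvex optimal control, hidden convexity, moment relaxations, Krotov functions, extremal shift

## 1. Introduction

This paper is about replacing the problem

$$
\begin{aligned}
&\text{minimize } J=\int_0^T L(t,z(t),u(t))\,dt,\\
&\dot z=f(t,z,u)=b(t,z)+B(t,z)u,\qquad z(0)=x,\\
&(z(t),u(t))\in Z\times U
\end{aligned}\tag{1}
$$

by an equivalent convex control problem with finitely many state variables. The set $Z\subset\mathbb R^n$ is compact, and $U\subset\mathbb R^{n'}$ is compact and convex. A pair $(z(\cdot),u(\cdot))$ meeting the constraints is a *process*. We suppose that one exists and write $V(x)$ for the optimal value. Deleting the constraint $z(t)\in Z$ gives the *free problem*. The state constraint is *inactive* at $x$ if $Z$ contains the optimal trajectories of the free problem.

Two assumptions are in force throughout:

(i) $f$ and $L$ are measurable in $t$ and continuously differentiable in $(z,u)$; on $[0,T]\times\mathbb R^n\times U$ these functions and their derivatives in $(z,u)$ are bounded, and the derivatives are Lipschitz in $(z,u)$, uniformly in $t$;

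(ii) $L$ is strongly convex in $u$, uniformly in $(t,z)$.

Boundedness can be arranged by a cutoff when the trajectories of interest stay in a bounded set. A smooth terminal cost $g$ is included by adding $\langle\nabla g,f\rangle$ to $L$.

Kryazhimskii (2001) wrote the dynamics as an equation $F=0$ in a Hilbert space. He showed that randomization loses nothing if the epigraph $\{(F,y):y\ge J\}$ is convex, and he solved the randomized problem by extremal shift. He verified the convexity for a bilinear system, under sign conditions on the states and controls and a lower bound on the curvature of the cost. One would like to know how exceptional such problems are.

The epigraph depends on how the dynamics is written. We append to $F=0$ the differential equations satisfied by the monomials in $z$ of degree at most $d$. No process is lost, but the randomized problem becomes tighter. Our main conclusion is that, under the assumptions listed below, finitely many of these redundant equations make it exact.

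Relaxations of this kind are known. The use of all test functions leads to the duality between occupation measures and Krotov functions (Krotov, 1996; Vinter, 1993). Finite families of test functions were studied by Lasserre *et al.* (2008), Lamperski *et al.* (2019) and Wei *et al.* (2026). The general results known to us assert convergence in the limit. For a semidefinite version with discounting, Korda *et al.* (2017) obtained a doubly logarithmic rate. Schlosser *et al.* (2024) obtained a logarithmic rate, and a polynomial one under further regularity. Those schemes also truncate in time and replace positivity by sums of squares, which we do not do.

Exactness at a finite order is generic in static polynomial optimization (Nie, 2014); see also (Nie *et al.*, 2024; Đurašinović and Lasserre, 2026). We know of no counterpart for nonlinear optimal control. The difficulty is that the value function is usually neither polynomial nor smooth. We do not approximate it. We construct Krotov functions, polynomial in the state, that touch it along the optimal trajectories.

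Section 2 defines the convex problem. In Section 3 we prove that it is exact for some $d$ if the optimal process is unique and has a strict *local* Krotov function. State constraints may be active there. In Section 4 we show that these hypotheses hold for almost every $x$ at which the state constraint is inactive. The control constraints may be active, and no controllability is needed.

Section 5 treats smooth fully actuated systems with a cost quadratic in the control and inactive constraints. We prove estimates of order $d^{-s}$ for every $s$. For generic analytic data we prove that one convex problem is exact for a whole ball of initial states, including conjugate points and points with several optimal processes. Section 6 contains two counterexamples. Section 7 returns to the extremal shift method and the bilinear system.

Several ingredients are borrowed. Quadratic local Krotov functions are classical (Maurer and Pickenhain, 1995). Lemma 3 adapts the propagation of quadratic supports from (Cannarsa and Frankowska, 2013). Joining a solution near the minimizers to a strict subsolution elsewhere is a device of weak KAM theory (Fathi and Siconolfi, 2004; Bernard, 2007). The dimension count in Theorem 3(d) follows Bernard and Contreras (2008); for related genericity results see (Bressan *et al.*, 2025).

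## 2. Finitely Many Moments. Reduction to Convex Optimization

Let $\Phi=\Phi_d:\mathbb R^n\to\mathbb R^N$ list the monomials of degrees $1,\dots,d$. Let $\mathcal M$ be the set of measurable families $\mu=(\mu_t)_{t\in[0,T]}$ of probability measures on $Z\times U$. We identify a measurable function with values in $Z\times U$ with the corresponding family of point masses. Put

$$
F_d(\mu)(t)=\int\Phi\,d\mu_t-\Phi(x)-\int_0^t\!\!\int D\Phi\,f\,d\mu_\tau\,d\tau,
\qquad J(\mu)=\int_0^T\!\!\int L\,d\mu_t\,dt .
$$

The *extended problem of degree $d$* is

$$
\text{minimize } J(\mu),\qquad \mu\in\mathcal M,\qquad F_d(\mu)=0\ \text{ in } L^2([0,T],\mathbb R^N).\tag{2}
$$

In the usual topology of relaxed controls (Warga, 1972, Ch. IV), $\mathcal M$ is a convex metrizable compactum, $J$ is continuous and $F_d$ is weakly continuous. Both maps are affine. Hence (2) has a convex epigraph and a solution. Its value $V_d(x)$ satisfies $V_d(x)\le V_{d+1}(x)\le V(x)$.

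We call (2) *exact at $x$* if $V_d(x)=V(x)$ and each solution of (2) is a convex combination, with constant weights, of finitely many optimal processes of (1). Exactness persists when $d$ increases.

**Remark 1.** The state of problem (2) is the moment vector $\xi(t)=\int\Phi\,d\mu_t\in\mathbb R^N$. By measurable selection, (2) amounts to minimizing $\int_0^T\mathcal L(t,\xi,\dot\xi)\,dt$ subject to $\xi(0)=\Phi(x)$, where

$$
\mathcal L(t,\xi,\xi')=\min\Big\{\int L\,d\nu:\ \int\Phi\,d\nu=\xi,\ \int D\Phi\,f\,d\nu=\xi'\Big\}
$$

and $\nu$ ranges over the probability measures on $Z\times U$. The function $\mathcal L$ is jointly convex in $(\xi,\xi')$ and does not depend on $x$.

Below, $\nabla$ is the gradient in $z$, and $c,C$ are positive constants that may change from line to line. Let $\mathcal C$ be the class of functions $\varphi(t,z)$ that are infinitely differentiable in $z$ and whose $z$-derivatives of every order, including order zero, are Lipschitz in $t$, locally uniformly in $z$. We set

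$$
H(t,z,p)=\min_{u\in U}\big[L+\langle p,f\rangle\big],\qquad
R_\varphi=L+\varphi_t+\langle\nabla\varphi,f\rangle,\qquad
\mathcal H\varphi=\varphi_t+H(t,z,\nabla\varphi).
$$

Thus $\mathcal H\varphi=\min_uR_\varphi$. Relations containing time derivatives are meant for almost all $t$.

**Lemma 1.** *Let $F_d(\mu)=0$, and let $\varphi(t,\cdot)$ be a polynomial of degree at most $d$ with coefficients Lipschitz on $[t',t'']$. Then $\int\varphi\,d\mu_t$ agrees almost everywhere with a Lipschitz function $\bar\varphi(t)$, and*

$$
\int_{t'}^{t''}\!\!\int L\,d\mu_t\,dt=\bar\varphi(t')-\bar\varphi(t'')+\int_{t'}^{t''}\!\!\int R_\varphi\,d\mu_t\,dt .
$$

*For every $t$, the value $\bar\varphi(t)$ is an average of $\varphi(t,\cdot)$ over a probability measure on $Z$ that does not depend on $\varphi$. If $t'=0$, then $\bar\varphi(0)=\varphi(0,x)$.*

*Proof.* The Lipschitz function $\xi(t)=\Phi(x)+\int_0^t\int D\Phi f\,d\mu_\tau d\tau$ equals $\int\Phi\,d\mu_t$ almost everywhere. So it lies in the compactum $\operatorname{conv}\Phi(Z)$ for all $t$. Write $\varphi=c_0(t)+\langle c(t),\Phi(z)\rangle$, put $\bar\varphi=c_0+\langle c,\xi\rangle$ and differentiate. ■

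The next lemma gives polynomial approximations whose errors vanish on prescribed curves. The curves may approach each other or meet.

**Lemma 2.** *Let $Q\subset\mathbb R^n$ be a closed cube and let $m,k,s$ be positive integers. Let $h\in\mathcal C$, let $\gamma_1,\dots,\gamma_m:[t',t'']\to Q$ be Lipschitz, and put*

$$
G(t,z)=\prod_{j=1}^m|z-\gamma_j(t)|^{2k}.\tag{3}
$$

*For each $d\ge m(2k+1)$ there is a polynomial $\pi(t,\cdot)$ of degree at most $d$, with Lipschitz coefficients, such that on $[t',t'']\times Q$*

$$
|h-\pi|+|\nabla(h-\pi)|+|(h-\pi)_t|\le Cd^{-s}G .
$$

*The constant depends only on $Q,m,k,s$, the Lipschitz constants of the curves, and bounds for finitely many $z$-derivatives of $h$ and $h_t$ on $Q$.*

*Proof.* Put $M=m(2k+1)$. Let $h_d(t,\cdot)$ be the Chebyshev expansion of $h(t,\cdot)$ on $Q$, truncated at total degree $d$, and let $\tilde h=h-h_d$. The Chebyshev coefficients of a smooth function decay faster than any power, whereas the derivatives of the Chebyshev polynomials grow polynomially. So $\tilde h$ and $\tilde h_t$ are $O(d^{-s})$ in $C^{M+1}(Q)$.

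Let $y_1(t),\dots,y_M(t)$ list each $\gamma_j(t)$ exactly $2k+1$ times. Let $\pi-h_d$ be the Kergin interpolant of $\tilde h(t,\cdot)$ at these nodes. It has degree less than $M$, and its remainder is (Micchelli and Milman, 1980)

$$
(h-\pi)(t,z)=\int D^M\tilde h\Big(t,\lambda_0z+\sum_{i=1}^M\lambda_iy_i(t)\Big)\big[z-y_1(t),\dots,z-y_M(t)\big]\,d\lambda ,
$$

the integral being over the standard simplex. This formula shows that $\pi$ is Lipschitz in $t$. One differentiation in $z$ or $t$ removes at most one factor $z-y_i(t)$. Each $z-\gamma_j(t)$ then still occurs at least $2k$ times, which gives the estimate. ■

We shall use each of the next two constructions twice.

**Remark 2.** The value function $v(t,z)$ of a problem without state constraints is Lipschitz if the running cost is bounded and Lipschitz in $z$. By dynamic programming, $R_v\ge0$ almost everywhere. Convolution in $z$ with a smooth kernel of radius $\varepsilon$ gives $v^\varepsilon\in\mathcal C$ with $|v^\varepsilon-v|\le C\varepsilon$ and $R_{v^\varepsilon}\ge-C\varepsilon$.

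**Remark 3.** For $\sigma>0$ let $\Theta$ be a smooth convex function that vanishes on $(-\infty,-\sigma]$ and equals the identity on $[\sigma,\infty)$. Then $0\le\Theta'\le1$, and the smoothed maximum $\varphi=\psi+\Theta(q-\psi)$ satisfies

$$
R_\varphi=(1-\Theta')R_\psi+\Theta'R_q,\qquad \psi\le\varphi\le\max\{q,\psi+\sigma\}.
$$

## 3. General State Constraints. A Sufficient Condition for Exactness

Let $(z^*,u^*)$ be an optimal process, and write $w=z-z^*(t)$. We call $q\in\mathcal C$ a *strict local Krotov function* if $q(0,x)=V(x)$ and there are $c,r>0$ such that

$$
\mathcal Hq(t,z)\ge c|w|^2,\qquad q(T,z)\le-c|w|^2\qquad(z\in Z,\ |w|\le r).\tag{4}
$$

**Theorem 1.** *Suppose that (1) has a unique optimal process and that this process has a strict local Krotov function. Then (2) is exact at $x$ for all sufficiently large $d$.*

*Proof.* Integrating $R_q$ along the optimal process shows that $R_q=0$ on it and that $q(t,z^*(t))=\int_t^TL(\tau,z^*,u^*)\,d\tau$. Let $v_Z(t,z)$ be the optimal value of (1) started at $(t,z)$; it is $+\infty$ if there is no process. We use the following standard consequence of (i) and (ii): weak convergence of controls gives uniform convergence of trajectories and lower semicontinuity of the cost.

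First we show that, for some $\rho\in(0,r)$,

$$
v_Z(t,z)>q(t,z)\qquad(z\in Z,\ 0<|w|\le\rho).\tag{5}
$$

Otherwise there are processes starting at points $(t_i,z_i)$, with $0<|z_i-z^*(t_i)|\to0$, whose costs do not exceed $q(t_i,z_i)$. By (4), each of them leaves the tube $|w|\le r$. A limit of these processes starts at some point $(\bar t,z^*(\bar t))$, costs at most $q(\bar t,z^*(\bar t))$ and reaches $|w|=r$. Attaching it to $(z^*,u^*)$ at time $\bar t$ gives a second optimal process. This contradiction proves (5).

Next we extend $q$ to a global function. Let $v_M$ be the value function of the free problem with running cost $L+M\min\{1,\operatorname{dist}(z,Z)\}$. On $[0,T]\times Z$ the continuous functions $v_M$ increase to $v_Z$. By (5) and compactness, for some $M$ we have $v_M>q$ on

$$
\mathcal A=\{(t,z):z\in Z,\ \rho/2\le|w|\le\rho\}.
$$

Put $\psi=v_M^\varepsilon-\delta(T+1-t)$, as in Remark 2. Choose $\delta$ small, then $\varepsilon$ small, then $\sigma\in(0,\delta/2)$ small. We obtain

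- $R_\psi\ge\delta/2$ on $Z\times U$, and $\psi(T,\cdot)=-\delta$;
- $q-\psi<-\sigma$ on $\mathcal A$;
- $q-\psi>\sigma$ at the points $(t,z^*(t))$.

Let $\varkappa(w)$ be a smooth cutoff equal to 1 for $|w|\le\rho/2$ and to 0 for $|w|\ge\rho$. Put $\varphi=\psi+\varkappa(w)\Theta(q-\psi)\in\mathcal C$. The second term vanishes near $\mathcal A$, and $\varphi=q$ near the optimal trajectory. By Remark 3, for some $c'>0$ we have

$$
R_\varphi\ge c'|w|^2\ \text{ on } Z\times U,\qquad \varphi(T,\cdot)\le-c'|w|^2\ \text{ on } Z .
$$

Apply Lemma 2 to $\varphi$ with $m=k=s=1$ and $\gamma_1=z^*$. For large $d$ the resulting polynomial satisfies $R_\pi\ge c'|w|^2/2$, $\pi(T,\cdot)\le0$ and $\pi(0,x)=V(x)$. By Lemma 1, every $\mu$ admissible in (2) satisfies

$$
J(\mu)\ge V(x)+\frac{c'}2\int_0^T\!\!\int|w|^2\,d\mu_t\,dt .
$$

Hence $V_d(x)=V(x)$, and a solution $\mu$ is concentrated on $z=z^*(t)$. The equations for the first moments show that its mean control generates $z^*$. By (ii), $J(\mu)$ exceeds the cost of this mean control unless $\mu_t$ is a point mass for almost all $t$. So $\mu=(z^*,u^*)$. ■

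## 4. Inactive State Constraints. Almost All Initial States

**Theorem 2.** *For almost every $x\in\mathbb R^n$ the free problem has a unique optimal process, and the following holds. If $Z$ contains its trajectory, then (2) is exact at $x$ for all sufficiently large $d$.*

In particular, if $Z$ contains all trajectories issuing from a set $K$, then a finite degree suffices for almost every $x\in K$.

By (i) and (ii), the minimizer in the definition of $H$ is unique. The function $H$ is differentiable in $(z,p)$, and its gradient $DH=(H_z,H_p)$ is Lipschitz for bounded $p$, uniformly in $t$. In general $H$ has no second derivatives, because the control constraints may be active.

Let $\zeta(t,y)=(z(t,y),p(t,y))$ be the *extremal* defined by

$$
\dot z=H_p,\qquad\dot p=-H_z,\qquad z(T)=y,\qquad p(T)=0 .
$$

The costates are uniformly bounded, and Gronwall's inequality gives

$$
c|y-y'|\le|\zeta(t,y)-\zeta(t,y')|\le C|y-y'| .\tag{6}
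$$

By the maximum principle, every optimal process of the free problem comes from an extremal.

Call $y$ *regular* if, for almost every $t$, the Lipschitz map $DH(t,\zeta(t,\cdot))$ is differentiable at $y$. By the theorems of Rademacher and Fubini, almost every $y$ is regular. At a regular point, dominated convergence shows that $\zeta(t,\cdot)$ is differentiable for every $t$. Its derivative $(X(t),P(t))$ is Lipschitz in $t$, and

$$
X(T)=I,\qquad P(T)=0,\qquad \partial_y\big[DH(t,\zeta(t,y))\big]=(-\dot P,\dot X).\tag{7}
$$

**Lemma 3.** *For almost every $x$ the free problem has a unique optimal extremal, its endpoint $y$ is regular, and $X(t)$ is invertible for all $t\in[0,T]$.*

*Proof.* Let $v(t,z)$ be the value function of the free problem, and let $J^u(t,z)$ be the cost of a control $u$ applied from $(t,z)$. The gradients of $J^u(t,\cdot)$ are Lipschitz, uniformly in $t$ and $u$. Suppose that the extremal ending at $y'$ is optimal and has control $u'$. Then $v(t,\cdot)\le J^{u'}(t,\cdot)$, with equality at $z(t,y')$, where $\nabla J^{u'}=p(t,y')$. Therefore

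$$
v(t,z(t,y')+h)\le v(t,z(t,y'))+\langle p(t,y'),h\rangle+C|h|^2 .\tag{8}
$$

The Lipschitz map $z(0,\cdot)$ sends the nonregular points to a null set. By the area formula, it does the same with the regular points at which $\det X(0)=0$. Take $x$ outside these two null sets and such that $v(0,\cdot)$ is differentiable at $x$. By (8), every optimal extremal from $x$ has $p(0)=\nabla v(0,x)$. So there is only one. Denote it by $(z^*,p^*)$, its control by $u^*$ and its endpoint by $y$.

For $x'$ near $x$ choose an optimal extremal from $x'$, with endpoint $y'$. Limits of optimal extremals are optimal, so $y'\to y$ as $x'\to x$. Since $X(0)$ is invertible,

$$
y'-y=X(0)^{-1}(x'-x)+o(|x'-x|).\tag{9}
$$

Thus $|p(0,y')-p^*(0)|\le C|x'-x|$. Now (8), with $t=0$ and $h=x-x'$, yields

$$
v(0,x')\ge v(0,x)+\langle p^*(0),x'-x\rangle-C|x'-x|^2\ge J^{u^*}(0,x')-C'|x'-x|^2 .
$$

Fix $t$ and take $z$ near $z^*(t)$. Let $x''$ be the initial state that $u^*$ steers to $z$ at time $t$. Then $|x''-x|\le C|w|$, where $w=z-z^*(t)$, and

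$$
v(0,x'')\le J^{u^*}(0,x'')-J^{u^*}(t,z)+v(t,z).
$$

Combining the last two displays, we get $J^{u^*}(t,z)-C|w|^2\le v(t,z)\le J^{u^*}(t,z)$. Hence

$$
|v(t,z)-v(t,z^*(t))-\langle p^*(t),w\rangle|\le C|w|^2 .
$$

Inserting this in (8) gives, for small $h$,

$$
\langle p^*(t)-p(t,y'),h\rangle\le C\big(|h|^2+|z(t,y')-z^*(t)|^2\big).
$$

Optimizing in $h$, we find $|p(t,y')-p^*(t)|\le C|z(t,y')-z^*(t)|$.

Take $x'=x+\varepsilon X(0)\eta$, divide by $\varepsilon$ and use (9). We obtain $|P(t)\eta|\le C|X(t)\eta|$ for every $\eta$. By (6), the vectors $X(t)\eta$ and $P(t)\eta$ cannot both vanish for $\eta\ne0$. So $X(t)$ is invertible. ■

**Lemma 4.** *The optimal process in Lemma 3 has a strict local Krotov function, quadratic in $z$, for which (4) holds without the restriction $z\in Z$.*

*Proof.* Fix $t$ at which (7) holds, and put $\kappa(\eta)=H(t,z^*+X\eta,p^*+P\eta)$. The argument of $H$ differs from $\zeta(t,y+\eta)$ by $o(|\eta|)$, and $DH$ is Lipschitz. So (7) shows that the gradient of $\kappa$ is differentiable at 0, with derivative $P^{\top}\dot X-X^{\top}\dot P$. Being a second derivative, this matrix is symmetric. Consequently $X^\top P-P^\top X$ has zero derivative almost everywhere. It vanishes at $T$, and hence identically.

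Thus $\Pi=PX^{-1}$ is symmetric and Lipschitz, and $X^\top\dot\Pi X=X^\top\dot P-P^\top\dot X$. With $w=X\eta$, the Taylor expansion of $\kappa$ reads

$$
H(t,z^*+w,p^*+\Pi w)=H+\langle H_z,w\rangle+\langle H_p,\Pi w\rangle-\tfrac12\langle\dot\Pi w,w\rangle+o(|w|^2).\tag{10}
$$

On the right, $H$ and its derivatives are taken at $(t,z^*,p^*)$. Put

$$
q_0(t,z)=\int_t^TL(\tau,z^*,u^*)\,d\tau+\langle p^*(t),w\rangle+\tfrac12\langle\Pi(t)w,w\rangle .
$$

By the Hamiltonian equations, $\mathcal Hq_0$ is the remainder in (10). It is also $O(|w|^2)$ uniformly in $t$, because $DH$ is Lipschitz. Hence the functions

$$
e_r(t)=\sup_{0<|w|\le r}|\mathcal Hq_0|/|w|^2\qquad(r\le1)
$$

are uniformly bounded, and $\int_0^Te_r\,dt\to0$ as $r\to0$.

Let $q=q_0-\theta(t)|w|^2$ with $0<\theta\le1$. We have $\dot z^*=H_p(t,z^*,p^*)$, and $H_p$ is Lipschitz. So there is a $\Lambda$, independent of $r$ and $\theta$, such that

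$$
\mathcal Hq\ge(-e_r-\dot\theta-\Lambda\theta)|w|^2\qquad(|w|\le r).
$$

Define $\theta$ by $\dot\theta=-\Lambda\theta-e_r-c$ and $\theta(T)=c$. If $r$ and $c>0$ are small, then $0<\theta\le1$. Since $q(T,z)=-c|w|^2$, we obtain (4). ■

*Proof of Theorem 2.* Take $x$ as in Lemma 3. If $Z$ contains $z^*(\cdot)$, then $(z^*,u^*)$ is the unique optimal process of (1). Apply Lemma 4 and Theorem 1. ■

## 5. Fully Actuated Systems. All Initial States

The degree in Theorem 2 depends on $x$. Where two optimal trajectories start from the same point, $V$ has a corner, and the preceding construction breaks down. We now obtain results that include such points. Let $K\subset\mathbb R^n$ be a closed ball.

**Condition 1.**

(a) We have $n'=n$, the matrix $B$ has a bounded inverse, and $L$ is a quadratic polynomial in $u$. All coefficients of $f$ and $L$ are infinitely differentiable in $(t,z)$, with bounded derivatives of every order.

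(b) For $x\in K$, all optimal processes of the problem with neither state nor control constraints take values in the interior of $Z\times U$.

Part (b) holds whenever $Z$ and $U$ are sufficiently large balls. We say that the data are *analytic* if the coefficients are real analytic in a neighbourhood of $[0,T]\times Z$.

**Theorem 3.** *Let Condition 1 hold.*

(a) *For every $s$ there is a $C_s$ such that $0\le V(x)-V_d(x)\le C_sd^{-s}$ for all $x\in K$ and all $d$.*

(b) *For every $s$, the set of $x\in K$ at which (2) is not exact has outer Lebesgue measure $O(d^{-s})$.*

(c) *If the data are analytic and each $x\in K$ has finitely many optimal processes, then there is a $d$ for which (2) is exact at every $x\in K$.*

(d) *Let the data be analytic. Let $g_a$ be the polynomial $\langle a,\Phi_{n+1}(z)\rangle$ multiplied by a fixed smooth cutoff equal to 1 near $Z$. For almost every $a$ in a neighbourhood of 0, the hypotheses of (c) hold with $L$ replaced by $L+\langle\nabla g_a,f\rangle$.*

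In this section we take the minimum defining $H$ over all $u\in\mathbb R^n$. This can only decrease $\mathcal H\varphi$. We have

$$
H=\ell(t,z)+\langle b_0(t,z),p\rangle-\tfrac12|p|_A^2,\qquad |p|_A^2=\langle A(t,z)p,p\rangle,
$$

with $A$ uniformly positive definite. In terms of the velocity, $L=\frac12|\dot z-b_0|^2_{A^{-1}}+\ell$. Adding a constant to $L$, we assume that $\ell\ge0$.

Let $v(t,z)$ be the value function of the unconstrained problem, so that $V=v(0,\cdot)$ on $K$. We use the following known facts (Cannarsa and Sinestrari, 2004, Ch. 6). Optimal controls are uniformly bounded. The function $v$ is bounded, Lipschitz and uniformly semiconcave in $z$. If $z(\cdot)$ is optimal on $[0,T]$ and $t>0$, then $z(t)$ is not a conjugate point, and near $(t,z(t))$ the function $v$ is smooth and is given by the method of characteristics.

Let $W(t,x,z)\ge0$ be the least cost of passing from $(0,x)$ to $(t,z)$, and put $S=tW$. Then

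$$
c_1|z-x|^2-Ct^2\le S\le C(|z-x|^2+t^2).\tag{11}
$$

After rescaling time, $S$ is the minimum of

$$
\int_0^1\Big(\tfrac12|z'(\tau)-tb_0|^2_{A^{-1}}+t^2\ell\Big)d\tau
$$

over arcs from $x$ to $z$, the coefficients being taken at $(t\tau,z(\tau))$. This functional is smooth in $t$ up to $t=0$. For $t=0$ and $z=x$ its only minimizer is constant and nondegenerate. Minimizers for nearby data are $C^1$-close to it, by the Euler–Lagrange equation.

By the implicit function theorem, $S$ is therefore smooth for $0\le t\le t_0$ and $|z-x|\le2r_0$, where $t_0,r_0>0$ are small. At $(0,x,x)$ we have $\nabla S=0$ and $\partial_z^2S=-\partial_x\partial_zS=A^{-1}$.

Put $f^-=b_0+A\nabla S/t$. This is the velocity at time $t$ of the minimizer from $(0,x)$ to $(t,z)$. The Jacobian of $tf^-$ in $z$ equals $I$ at $(0,x,x)$. Decreasing $t_0$ and $r_0$, we get, for $z,z'$ within distance $r_0$ of $x$,

$$
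t\langle f^-(t,z)-f^-(t,z'),z-z'\rangle\ge\tfrac34|z-z'|^2,\tag{12}
$$

$$
|\partial_xS(t,x,z)-\partial_xS(t,x,z')|\ge c|z-z'| .\tag{13}
$$

Set $S_0=c_1r_0^2/4$. Fix $t_1<\min\{t_0,T\}$ so small that $S_0/t_1\ge\sup v+3$ and that $S\ge3S_0$ whenever $t\le t_1$ and $|z-x|\ge r_0$. Define

$$
D_x(z)=W(t_1,x,z)+v(t_1,z)-V(x),\qquad \Omega_x=\{z:S(t_1,x,z)\le S_0\}.
$$

The function $D_x$ is nonnegative, and its zeros are the states at time $t_1$ of the optimal processes from $x$. Outside $\Omega_x$ we have $D_x\ge3$.

**Lemma 5.** *There is a function $\psi\in\mathcal C$ on $[t_1,T]\times\mathbb R^n$, with bounded $z$-derivatives of every order, such that $\mathcal H\psi\ge0$, $v-1\le\psi\le v$, and*

$$
v(t_1,z)-\psi(t_1,z)\le D_x(z)/2\qquad(x\in K,\ z\in\mathbb R^n).
$$

*Proof.* The endpoints of the optimal trajectories from $K$ form a compact set $Y$. The function $v$ is smooth near the parts of these trajectories with $t\ge t_1$. So the backward flow of the field $H_p(t,z,\nabla v)$ carries a small neighbourhood $O$ of $Y$ along a tube, over $[t_1,T]$, in which $v$ is smooth.

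Take a smooth $\beta:O\to[0,1]$ that vanishes near $Y$ and equals 1 outside a compact subset of $O$. Extend it to the tube as a constant along the flow, and by 1 outside the tube. For $q=v-\delta e^{-t}\beta^2$ with $\delta$ small, we have in the tube

$$
\mathcal Hq=\delta e^{-t}\beta^2-2\delta^2e^{-2t}\beta^2|\nabla\beta|_A^2\ge0 .
$$

Put $\sigma=\delta e^{-T}/8$. The gradient of $v$ is bounded, so only bounded controls matter and Remark 2 applies. For small $\varepsilon$, the function $\psi_0=v^\varepsilon-3\sigma-C\varepsilon(T-t)$ satisfies $\mathcal H\psi_0\ge0$ and $v-4\sigma\le\psi_0\le v-2\sigma$.

Let $\psi=\psi_0+\Theta(q-\psi_0)$. It equals $v$ where $\beta=0$, and it equals $\psi_0$ near the set where $\beta=1$. Hence $\psi\in\mathcal C$. By Remark 3, $\mathcal H\psi\ge0$ and $v-\delta\le\psi\le v$.

Finally, $\beta(t_1,\cdot)$ vanishes on a neighbourhood of all zeros of all $D_x$, $x\in K$. Outside this neighbourhood, $D_x\ge\delta_1>0$ uniformly in $x$, by compactness. The neighbourhood does not depend on $\delta$, so we may take $\delta\le\min\{1,\delta_1/2\}$. ■

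The main step reduces exactness to a lower bound for $D_x$.

**Lemma 6.** *For positive integers $m,k,s$ there are $C_0$ and $d_0$ with the following property. Let $d\ge d_0$, $x\in K$ and $y_1,\dots,y_m\in\Omega_x$, and put*

$$
\Delta=\min_{z\in Z}\Big[\min\{D_x(z)/2,1\}-C_0d^{-s}\prod_{j=1}^m|z-y_j|^{2k}\Big].
$$

*Then $V_d(x)\ge V(x)+\Delta$. If $\Delta\ge0$, then (2) is exact at $x$.*

*Proof.* On $[0,t_1]$ let $\gamma_j$ be the minimizer from $(0,x)$ to $(t_1,y_j)$. Since $L\ge0$, the function $S$ does not decrease along it. So $S\le S_0$ and $|\gamma_j-x|<r_0$ there, and $\dot\gamma_j=f^-(t,\gamma_j)$. On $[t_1,T]$ continue $\gamma_j$ as an integral curve of the field $f^+=b_0-A\nabla\psi$, which is bounded and Lipschitz in $z$.

These curves are uniformly Lipschitz. They lie, together with $Z$, in a fixed cube $Q$. Define $G$ by (3). Since $\sqrt G$ is Lipschitz in $z$, we have $|\nabla G|^2\le CG$ on $Q$. In what follows $\eta>0$ is small, and the constants do not depend on $x$, the points $y_j$, $d$ or $\eta$.

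*The interval $(0,t_1]$.* For a function $\Sigma(t,z)$ write

$$
\mathcal N\Sigma=t^2\mathcal H(-\Sigma/t)=\Sigma-t\Sigma_t+t^2\ell-t\langle b_0,\nabla\Sigma\rangle-\tfrac12|\nabla\Sigma|_A^2 .
$$

The Hamilton–Jacobi equation for $W$ says that $\mathcal NS=0$ for $|z-x|\le r_0$. By (12), $t(G_t+\langle f^-,\nabla G\rangle)\ge\frac32G$ in this ball. So $\tilde S=S-\eta G$ satisfies there

$$
\mathcal N\tilde S=\eta\big[t(G_t+\langle f^-,\nabla G\rangle)-G\big]-\tfrac12\eta^2|\nabla G|_A^2\ge\eta G/4 .
$$

Let $\chi$ be smooth, concave and nondecreasing, equal to the identity on $(-\infty,S_0]$ and constant on $[2S_0,\infty)$. Put $\hat S=\chi(\tilde S)$, and assume that $\eta G\le S_0/2$ on $Q$. Then $\hat S$ is constant near the part of $Q$ where $|z-x|\ge r_0$. Hence all $z$-derivatives of $\hat S$ and $\hat S_t$ are uniformly bounded on $[0,t_1]\times Q$. A direct computation gives

$$
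\mathcal N\hat S=\chi'\,\mathcal N\tilde S+(\chi-\tilde S\chi')+(1-\chi')t^2\ell+\tfrac12\chi'(1-\chi')|\nabla\tilde S|_A^2 .
$$

By concavity, $\chi-\tilde S\chi'\ge S_0(1-\chi')$. Therefore $\mathcal N\hat S\ge\eta G/4$ on all of $Q$.

Let $\pi$ be the polynomial that Lemma 2 associates with $\hat S$, and put $\varphi^-=V(x)-\pi/t$. Then

$$
t^2\mathcal H\varphi^-=\mathcal N\pi\ge(\eta/4-Cd^{-s})G .\tag{14}
$$

*The interval $[t_1,T]$.* Here $|G_t+\langle f^+,\nabla G\rangle|\le\Lambda G$ for a constant $\Lambda$. Consequently,

$$
\mathcal H\big(\psi-\eta e^{-(\Lambda+1)t}G\big)\ge\eta e^{-(\Lambda+1)t}G-C\eta^2G\ge c\eta G .
$$

Let $\varphi^+$ be the polynomial that Lemma 2 associates with $\psi-\eta e^{-(\Lambda+1)t}G$. Then

$$
\mathcal H\varphi^+\ge(c\eta-Cd^{-s})G,\qquad\varphi^+(T,\cdot)\le-(c\eta-Cd^{-s})G .\tag{15}
$$

*The junction.* Take $\eta=C_1d^{-s}$, with $C_1$ so large that the brackets in (14) and (15) are positive. Choose $d_0\ge m(2k+1)$ so that $\eta$ is as small as was required above. At time $t_1$ we have $\hat S\ge\min\{S,S_0\}-\eta G$. By Lemma 5 and the choice of $t_1$,

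$$
\varphi^+-\varphi^-\ge\psi+\frac{\min\{S,S_0\}}{t_1}-V(x)-C_0d^{-s}G\ge\min\{D_x/2,1\}-C_0d^{-s}G\ge\Delta
$$

on $Z$, for a suitable $C_0$.

*Verification.* Let $F_d(\mu)=0$. The second moment $M(t)=\int|z-x|^2d\mu_t$ satisfies $M(0)=0$ and $\dot M\le C\sqrt M$. Hence $M(t)\le Ct^2$. By (11) and the bound $|\gamma_1(t)-x|\le Ct$, we have

$$
\pi\le S+CG\le C(|z-x|^2+t^2)\quad\text{on } Z .
$$

So $\bar\pi(t)\le Ct^2$, and $\liminf_{t\to0}\bar\varphi^-(t)\ge V(x)$. Apply Lemma 1 on $[t,t_1]$ and on $[t_1,T]$, and let $t\to0$. We obtain

$$
J(\mu)\ge V(x)+\Delta+\int_0^T\!\!\int R_{\varphi^\pm}\,d\mu_t\,dt ,
$$

where the integrand is nonnegative. This proves the first assertion.

Now let $\Delta\ge0$. Then $V_d(x)=V(x)$, and a solution $\mu$ of (2) is concentrated where $R_{\varphi^\pm}=0$. By (14) and (15), this forces $z=\gamma_j(t)$ for some $j$, and $u$ must be the minimizer in $H(t,z,\nabla\varphi^\pm)$. At these points $\nabla\varphi^-=-\nabla S/t$ and $\nabla\varphi^+=\nabla\psi$. So $u$ is the control $u_j(t)$ that generates $\gamma_j$.

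Discard repetitions among the $y_j$. The remaining curves are disjoint for $t>0$, being distinct integral curves of locally Lipschitz fields. Thus $\mu_t$ is a combination of point masses at $(\gamma_j(t),u_j(t))$, with weights $\alpha_j(t)$. The polynomial

$$
\prod_{i\ne j}\frac{|z-\gamma_i(t)|^2}{|\gamma_j(t)-\gamma_i(t)|^2}
$$

has degree less than $d$. It equals 1 on $\gamma_j$ and 0 on the other curves. Lemma 1 applied to it shows that $\alpha_j$ is constant. So $\mu$ is a convex combination of processes starting at $x$. Since $J(\mu)=V(x)$, those with positive weights are optimal. ■

It remains to bound $D_x$ from below. The first bound uses sliding paraboloids, as in (Caffarelli and Cabré, 1995).

**Lemma 7.** *For large $\lambda$ and for all $x\in K$ outside a set of measure at most $C/\lambda$, there is a $y\in\Omega_x$ such that $D_x(z)\ge(c/\lambda)|z-y|^2$ on $\Omega_x$.*

*Proof.* Put $g(x)=v(0,x)/(2\lambda)+|x|^2/2$. By semiconcavity, $g-\Lambda|x|^2/2$ is concave for some $\Lambda\le1+C/\lambda$. Let $E$ be the closed set of points at which $g$ is supported from below on $\mathbb R^n$ by an affine function. The function $g$ is differentiable at these points, and $|\nabla g(x)-x|\le C/\lambda$. Since $g$ is superlinear, $\nabla g(E)=\mathbb R^n$.

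For $x,x'\in E$, compare the lower support at $x$ with the upper paraboloid at $x'$, at the point $x'+(\nabla g(x)-\nabla g(x'))/\Lambda$. This gives

$$
g(x')-g(x)-\langle\nabla g(x),x'-x\rangle\ge|\nabla g(x)-\nabla g(x')|^2/(2\Lambda).
$$

Adding the symmetric inequality shows that $\nabla g$ is $\Lambda$-Lipschitz on $E$. Let $K'$ be the $C/\lambda$-neighbourhood of $K$. Then $\operatorname{mes}K\le\Lambda^n\operatorname{mes}(E\cap K')$, and so $\operatorname{mes}(K\setminus E)\le C/\lambda$.

Let $x\in K\cap E$, $p=\nabla v(0,x)$ and $z\in\Omega_x$. For $|h|\le r_0$,

$$
V(x)+\langle p,h\rangle-\lambda|h|^2\le v(0,x+h)\le W(t_1,x+h,z)+v(t_1,z).
$$

Hence $0\le D_x(z)+\langle\partial_xW(t_1,x,z)-p,h\rangle+(C+\lambda)|h|^2$. For large $\lambda$ the minimizing $h$ satisfies $|h|\le r_0$. Therefore

$$
D_x(z)\ge\frac{|\partial_xW(t_1,x,z)-p|^2}{4(C+\lambda)} .
$$

If $y$ is a zero of $D_x$, this shows that $p=\partial_xW(t_1,x,y)$. Now use (13). ■

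**Lemma 8.** *Under the hypotheses of Theorem 3(c) there are $m,k$ and $c>0$ such that, for every $x\in K$ and suitable $y_1,\dots,y_m\in\Omega_x$,*

$$
D_x(z)\ge c\prod_{j=1}^m|z-y_j|^{2k}\qquad(z\in Z).
$$

*Proof.* We use three properties of sets and functions definable in the o-minimal structure generated by restricted analytic functions (van den Dries, 1998; van den Dries and Miller, 1996).

- The connected components of the members of a definable family are bounded in number and form a definable family.
- Any two points of a connected definable set are joined in it by a piecewise smooth path.
- A definable function $\omega(\varepsilon)$ that tends to zero as $\varepsilon\to+0$ is $O(\varepsilon^\alpha)$ for some $\alpha>0$.

The set $\{(x,z):x\in K,\ D_x(z)=0\}$ is compact. Near it, $W(t_1,x,z)+v(t_1,z)$ is analytic. Indeed, both terms are given by nondegenerate families of extremals that stay near $Z$. Hence $D$ is definable on a compact semialgebraic neighbourhood of this set in $K\times\mathbb R^n$. For some $\delta\in(0,1)$, the interior of this neighbourhood contains all points with $D\le\delta$.

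For $\varepsilon\le\delta$, let $\omega(\varepsilon)$ be the supremum, over $x\in K$, of the diameters of the components of $\{D_x\le\varepsilon\}$. This function is definable. It tends to zero: otherwise a Hausdorff limit of components would be a nontrivial continuum of zeros of some $D_x$, whereas these zeros are finite in number. So $\omega(\varepsilon)\le C\varepsilon^\alpha$ on $[0,\delta]$.

The set of critical points of $D_x$ with $D_x\le\delta$ has at most $m$ components, where $m$ does not depend on $x$. The function $D_x$ is constant on each of them. Choose a point $y_j$ in each, repeating points to obtain exactly $m$. They lie in $\Omega_x$, because $\delta<3$.

Let $D_x(z)=\varepsilon\le\delta$. The set $\{D_x\le\varepsilon\}$ has finitely many components, all compact. So the minimum of $D_x$ over the component containing $z$ is a local minimum in $\mathbb R^n$. That component therefore meets a component of the critical set, and hence contains it. It follows that

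$$
\min_j|z-y_j|\le\omega(\varepsilon)\le CD_x(z)^\alpha .
$$

Take $k$ with $2k\alpha\ge1$. All distances involved are bounded, so the required inequality follows when $D_x(z)\le\delta$. For small $c$ it also holds when $D_x(z)>\delta$. ■

*Proof of Theorem 3.* For (a), apply Lemma 6 with $m=k=1$ and any $y_1\in\Omega_x$. Then $\Delta\ge-Cd^{-s}$. The finitely many degrees $d<d_0$ are absorbed in the constant.

For (b), take $m=k=1$ again, and use Lemma 7 with $\lambda=cd^s/(2C_0)$. Recall that $D_x\ge3$ outside $\Omega_x$. For large $d$ we get $\Delta\ge0$ outside a set of measure $O(d^{-s})$.

For (c), Lemmas 6 and 8 give $\Delta\ge0$ for all $x\in K$ once $d$ is large.

For (d), note first that limits of optimal extremals are optimal. So Condition 1(b) persists for small $a$, and the data remain analytic. The perturbation adds $g_a(z(T))-g_a(x)$ to the cost. The function

$$
(x,a)\mapsto\min\big[J+g_a(z(T))\big]
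$$

is locally semiconcave on $\mathbb R^{n+N'}$, where $N'$ is the dimension of $a$. Each optimal process from $x\in K$ provides a supergradient whose $a$-component is $\Phi_{n+1}(z(T))$.

Different optimal processes have different endpoints, since the endpoint determines the extremal. Any $n+2$ distinct points have affinely independent images under $\Phi_{n+1}$. So $n+2$ optimal processes would produce a superdifferential of dimension at least $n+1$.

For a semiconcave function on $\mathbb R^{n+N'}$, the points with such a superdifferential form a countably $(N'-1)$-rectifiable set (Alberti *et al.*, 1992). Its projection on the $a$-space is null. Thus, for almost every small $a$, each $x\in K$ has at most $n+1$ optimal processes. ■

**Remark 4.** In the notation of Remark 1, parts (c) and (d) say the following. For generic analytic data satisfying Condition 1, there is one jointly convex Lagrangian $\mathcal L$ in a finite-dimensional space that solves all the problems (1) with $x\in K$. Its minimizers starting at $\Phi(x)$ are precisely the convex combinations of the curves $\Phi(z^*(\cdot))$, where $z^*$ is optimal.

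## 6. Limits of Exactness. Two Counterexamples

**Theorem 4.**

(a) *There is a problem satisfying (i) and (ii), with convex $Z$, and a nonempty open set of initial states at which the optimal process is unique, but $V_d<V$ for all $d$.*

(b) *There is a problem satisfying Condition 1, with analytic data, and an $x\in K$ such that $V_d(x)<V(x)$ for all $d$.*

Thus Theorem 2 does not extend to arbitrary active state constraints, and its exceptional set can be nonempty. The finiteness assumption in Theorem 3(c) cannot be dropped.

*Proof.* (a) Let $n=n'=2$, $T=1+2\pi$, $U=\{|u|\le4\}$ and $Z=\{|z|\le2,\ z_1\le1\}$. Put

$$
\begin{aligned}
&f=u,&&L=|u|^2&&(t\le1),\\
&f=(-z_2,z_1),&&L=|u|^2-|z|^2/\pi&&(t>1),
\end{aligned}
$$

with a cutoff far from $Z$. Let $0<|x|<1$ and $e=x/|x|$.

After time 1 the state makes a full turn, so $y=z(1)$ must satisfy $|y|\le1$. The least cost for a given $y$ is

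$$
|y-x|^2-2|y|^2=|x|^2-|y|^2-2\langle x,y\rangle .
$$

Hence the optimal process is unique, it has $y=e$, and $V(x)=|x|^2-1-2|x|$.

Fix $d\ge2$, a unit vector $e'\perp e$ and a small $\rho>0$. Put $\bar y=\sqrt{1-\rho^6}\,e$. Let $\nu^\pm$ have mass $\rho^2/(1+\rho^2)$ at $\bar y\pm\rho e'$, and the remaining mass at the unit vector $\bar y\mp\rho^3e'$. Both measures have mean $\bar y$ and variance $\rho^4$ in the direction $e'$. Their higher central moments are $O(\rho^5)$. Hence $\int\Phi\,d(\nu^+-\nu^-)=O(\rho^5)$.

The moment vectors of the probability measures on the unit disc fill a convex set with nonempty interior. So there are such measures $\sigma^\pm$ and a number $\alpha=O(\rho^5)$ for which

$$
\hat\nu^\pm=(1-\alpha)\nu^\pm+\alpha\sigma^\pm
$$

have the same moments up to order $d$. The moments remain equal after any rotation.

The rotated measure $\hat\nu^+$ is supported in $Z$ whenever the rotated vector $e'$ has a nonpositive first coordinate. In the opposite case the rotated measure $\hat\nu^-$ is supported in $Z$.

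Define $\mu$ as follows. On $[0,1]$, move the mass along straight lines from $x$ to whichever of $\hat\nu^\pm$ is supported in $Z$. On $[1,T]$, put $u=0$ and use at each time a rotated measure $\hat\nu^\pm$ that is supported in $Z$. The finitely many switches do not affect the moments, so $F_d(\mu)=0$. The cost is

$$
\int\big(|x|^2-|y|^2-2\langle x,y\rangle\big)\,d\hat\nu^+(y)=V(x)-\rho^4+O(\rho^5),
$$

which is less than $V(x)$ for small $\rho$. Finally, $V_1\le V_2$.

(b) Let $n=n'=2$, $T=1$, $f=u$, and let $Z$ and $U$ be the discs of radius 2. Put

$$
L=\tfrac12|u|^2+h_t+\langle\nabla h,u\rangle,\qquad h(t,z)=g(z)+t(1-t)g_1(z).
$$

For $|z|\le3$ we take $g=(|z|^2-1)^2-|z|^2/2$ and $g_1=e^{z_1}$. We extend both functions smoothly so that they are positive for $|z|\ge3$ and constant for large $|z|$.

For $x=0$ the optimal trajectories are the rays $z=ty$ with $|y|=1$. Condition 1 holds for a small ball $K$ about 0.

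On the circle $|z|=1/2$ the function $e^{z_1}$ is not a polynomial. So there are probability measures $\nu,\nu'$ on this circle that have the same moments up to order $d$ and satisfy $\int e^{z_1}d\nu<\int e^{z_1}d\nu'$. Follow the optimal rays with the distribution $\nu$ until time $1/2$, and with the distribution $\nu'$ afterwards. The result is admissible in (2), and its cost is

$$
V(0)+\tfrac14\int e^{z_1}\,d(\nu-\nu')<V(0). \qquad ■
$$

**Remark 5.** In (a) the admissible disc is the envelope of a family of half-planes. Its curvature enters the second-order optimality conditions (Kawasaki, 1988), but finitely many moments do not detect it. If a state constraint is replaced by a penalty with a Lipschitz gradient, Theorem 2 applies to the penalized problem.

## 7. Application to the Extremal Shift Method (a Bilinear System)

We apply the method of Kryazhimskii (2001) with $F_d$ in place of $F$. Choose $\delta_k\in(0,1)$ such that $\tau_k=\delta_1+\dots+\delta_k\to\infty$ and $\delta_k\tau_k\to0$.

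Start from a measurable function $\upsilon_0:[0,T]\to Z\times U$. Put $F^0=F_d(\upsilon_0)$ and $J^0=J(\upsilon_0)$, and let $u^0$ be the control component of $\upsilon_0$. Given $(F^k,J^k,u^k)$, choose a measurable $\upsilon_{k+1}$ whose value at each $t$ minimizes, over $(z,u)\in Z\times U$, the function

$$
2(1-\delta_{k+1})\Big[\langle F^k(t),\Phi(z)\rangle-\Big\langle\int_t^TF^k(\tau)\,d\tau,\ D\Phi(z)f(t,z,u)\Big\rangle\Big]+\frac{L(t,z,u)}{\tau_{k+1}} .\tag{16}
$$

Denote its control component by $\upsilon^u_{k+1}$, and set

$$
(F^{k+1},J^{k+1},u^{k+1})=(1-\delta_{k+1})(F^k,J^k,u^k)+\delta_{k+1}\big(F_d(\upsilon_{k+1}),J(\upsilon_{k+1}),\upsilon^u_{k+1}\big).\tag{17}
$$

**Theorem 5.** *Let (1) have a unique optimal process $(z^*,u^*)$, and let (2) be exact at $x$. Then $J^k\to V(x)$ and $u^k\to u^*$ strongly in $L^2$.*

*Proof.* Define $\mu^0=\upsilon_0$ and $\mu^{k+1}=(1-\delta_{k+1})\mu^k+\delta_{k+1}\upsilon_{k+1}$ in $\mathcal M$. Then $F^k=F_d(\mu^k)$ and $J^k=J(\mu^k)$, and $u^k$ is the mean control of $\mu^k$. By Fubini's theorem and (16), $\upsilon_{k+1}$ minimizes

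$$
2(1-\delta_{k+1})\langle F^k,F_d(\cdot)\rangle_{L^2}+J(\cdot)/\tau_{k+1}
$$

over $\mathcal M$.

Lemma 5 of (Kryazhimskii, 2001) treats this iteration for a compact domain, a continuous objective and a bounded, weakly continuous constraint map. It states that the averaged constraint values tend to zero in norm, and that the upper limit of the averaged costs does not exceed the optimal value of the randomized problem. With the domain $\mathcal M$, it gives $F^k\to0$ and $\limsup J^k\le V_d(x)$.

So every accumulation point of $(\mu^k)$ solves (2), and by exactness it equals $(z^*,u^*)$. Hence $J^k\to V(x)$, and

$$
\|u^k-u^*\|_{L^2}^2\le\int_0^T\!\!\int|u-u^*(t)|^2\,d\mu^k_t\,dt\to0 . \qquad ■
$$

The original method needs one more operation at each step: finding a point with prescribed constraint value and cost. Here it is replaced by the averaging of controls in (17).

Consider finally the problem of (Kryazhimskii, 2001, Sec. 6):

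$$
\dot z^{(i)}=\sum_{j=1}^n\big[a_{ij}(t)+b_{ij}(t)u^{(j)}\big]z^{(j)},\qquad
L=\sum_{i=1}^n\big[c_i(t)(u^{(i)})^2+h_i(t,z^{(i)})\big],
$$

where $U$ is a box and the coefficients are bounded and measurable.

**Corollary 1.** *Let the $c_i$ be bounded away from zero. Let the $h_i$ be measurable in $t$, and let them and their derivatives in $z^{(i)}$ be bounded and Lipschitz in $z^{(i)}$ on bounded sets, uniformly in $t$. Then, for almost every initial state at which the state constraint is inactive and for all sufficiently large $d$, the method (16), (17) converges to the optimal value and, strongly in $L^2$, to the optimal control.*

*Proof.* Trajectories issuing from a ball remain in a larger ball. After a cutoff outside the latter, (i) and (ii) hold. Apply Theorems 2 and 5. ■

**Remark 6.** The corollary requires neither positivity of the states and controls nor a lower bound on $h_i''$. Under those assumptions the original result also covers active state constraints, which we reach only through Theorem 1. The pointwise problems (16) are finite-dimensional but in general nonconvex, and Theorem 2 gives no explicit value of $d$. We therefore make no claim about running time.

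## References

Alberti G., Ambrosio L. and Cannarsa P. (1992): *On the singularities of convex functions.* — Manuscripta Math., Vol.76, pp.421–435.

Bernard P. (2007): *Smooth critical sub-solutions of the Hamilton–Jacobi equation.* — Math. Res. Lett., Vol.14, No.3, pp.503–511.

Bernard P. and Contreras G. (2008): *A generic property of families of Lagrangian systems.* — Ann. Math., Vol.167, No.3, pp.1099–1108.

Bressan A., Mazzola M. and Nguyen K.T. (2025): *Generic uniqueness and conjugate points for optimal control problems.* — arXiv:2501.10572.

Caffarelli L.A. and Cabré X. (1995): *Fully Nonlinear Elliptic Equations.* — Providence: AMS.

Cannarsa P. and Frankowska H. (2013): *Local regularity of the value function in optimal control.* — Syst. Contr. Lett., Vol.62, No.9, pp.791–794.

Cannarsa P. and Sinestrari C. (2004): *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* — Boston: Birkhäuser.

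van den Dries L. (1998): *Tame Topology and O-minimal Structures.* — Cambridge: Cambridge University Press.

van den Dries L. and Miller C. (1996): *Geometric categories and o-minimal structures.* — Duke Math. J., Vol.84, No.2, pp.497–540.

Đurašinović S. and Lasserre J.B. (2026): *Finite convergence of the Moment-SOS hierarchy under hidden convexity.* — arXiv:2603.00284.

Fathi A. and Siconolfi A. (2004): *Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation.* — Invent. Math., Vol.155, pp.363–388.

Kawasaki H. (1988): *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems.* — Math. Programming, Vol.41, pp.73–96.

Korda M., Henrion D. and Jones C.N. (2017): *Convergence rates of moment-sum-of-squares hierarchies for optimal control problems.* — Syst. Contr. Lett., Vol.100, pp.1–5.

Krotov V.F. (1996): *Global Methods in Optimal Control Theory.* — New York: Marcel Dekker.

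Kryazhimskii A.V. (2001): *Optimization problems with convex epigraphs. Application to optimal control.* — Int. J. Appl. Math. Comput. Sci., Vol.11, No.4, pp.773–801.

Lamperski A., Ghusinga K.R. and Singh A. (2019): *Analysis and control of stochastic systems using semidefinite programming over moments.* — IEEE Trans. Automat. Contr., Vol.64, No.4, pp.1726–1731.

Lasserre J.B., Henrion D., Prieur C. and Trélat E. (2008): *Nonlinear optimal control via occupation measures and LMI-relaxations.* — SIAM J. Contr. Optim., Vol.47, No.4, pp.1643–1666.

Maurer H. and Pickenhain S. (1995): *Second-order sufficient conditions for control problems with mixed control-state constraints.* — J. Optim. Theory Appl., Vol.86, No.3, pp.649–667.

Micchelli C.A. and Milman P. (1980): *A formula for Kergin interpolation in $\mathbb R^k$.* — J. Approx. Theory, Vol.29, pp.294–296.

Nie J. (2014): *Optimality conditions and finite convergence of Lasserre's hierarchy.* — Math. Programming, Vol.146, pp.97–121.

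Nie J., Qu Z., Tang X. and Zhang L. (2024): *A characterization for tightness of the sparse Moment-SOS hierarchy.* — arXiv:2406.06882.

Schlosser C., Tacchi M. and Lazarev A. (2024): *Convergence rates for the moment-SoS hierarchy.* — arXiv:2402.00436.

Vinter R. (1993): *Convex duality and nonlinear optimal control.* — SIAM J. Contr. Optim., Vol.31, No.2, pp.518–538.

Warga J. (1972): *Optimal Control of Differential and Functional Equations.* — New York: Academic Press.

Wei Q., Tao J., Tan H. and Nie H. (2026): *Featurized occupation measures for structured global search in numerical optimal control.* — arXiv:2603.16231.
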